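# Cyclicity Analysis of the Ornstein–Uhlenbeck Process with Unequal Noise: A Sharp Recovery Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stationary Ornstein–Uhlenbeck process that models $N$ sensors on a ring. Its friction matrix consists of a fixed finite-range circulant network with nonzero drift, plus a damping that is at most a specified multiple of $N^{-2}$. The sensors receive independent noise of arbitrary, possibly zero, intensities. Kaushik proved that the leading eigenvector of the lead matrix recovers the cyclic order of the sensors when the network is a one-way ring, all sensors receive identical noise, and the damping tends to zero.

We determine the phase increments of this eigenvector whenever the total noise intensity exceeds a fixed multiple of the largest intensity. This yields a sharp threshold. On the one-way ring with vanishing damping, let $\ell$ sensors, in any positions, receive identical noise, and let the others receive none. The order is recovered if $\ell\ge N/2+C\log N$, and it is not recovered if $\ell\le N/2-C\log N$. Subtracting the diffusion matrix from the lead matrix removes this obstruction: a number of noisy sensors independent of $N$ then suffices. Finally, we find the limiting spectrum and leading eigenvector for the one-way ring with one noisy sensor and vanishing damping, and we prove two conjectures of Kaushik.

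# 1. Introduction

In this paper, $N\ge2$ is the number of sensors. Sensors are indexed by $\mathbb Z/N\mathbb Z$, and $\theta=2\pi/N$.

## 1.1 Cyclicity Analysis

Suppose that the components of a signal $x(t)\in\mathbb R^N$ respond one after another to a travelling disturbance. In which order do they respond? Cyclicity Analysis, due to Baryshnikov and Schlafly [4], answers this question with the matrix of oriented areas $\frac12\int(x\,dx^{\mathsf T}-dx\,x^{\mathsf T})$. One takes a *leading eigenvector*, meaning an eigenvector whose eigenvalue has maximal modulus, and sorts its components by phase.

We say that $v\in\mathbb C^N$ *recovers the cyclic order* if its components are nonzero and the points $v_0/|v_0|,\dots,v_{N-1}/|v_{N-1}|$ are distinct and occur in this order on the unit circle, in one of the two directions.

## 1.2 Ornstein–Uhlenbeck Process

Fix rates $a_r\ge0$, $r\in\mathbb Z\setminus\{0\}$, which do not depend on $N$ and of which finitely many are nonzero. We assume
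$$\gcd\{r:a_r>0\}=1,\qquad c=\sum_r ra_r>0,$$
and we put $\sigma^2=\sum_r r^2a_r$. A negative drift $c$ is handled by reversing the labels. Let
$$(Lf)_j=\sum_r a_r(f_j-f_{j+r}),\qquad B=\epsilon I+L.$$
The *one-way ring* has $a_1=1$ and no other rate. A network with a single propagation coefficient whose step is coprime to $N$, as in [6], becomes the one-way ring after relabelling the sensors and rescaling time.

For $\epsilon>0$, consider the stationary Ornstein–Uhlenbeck (OU) process
$$dx=-Bx\,dt+\Sigma\,dw,\qquad D=\tfrac12\Sigma\Sigma^{\mathsf T}=\operatorname{diag}(d_j)\ne0.$$
Its covariance $S=2\int_0^\infty e^{-tB}De^{-tB^{\mathsf T}}dt$ satisfies $BS+SB^{\mathsf T}=2D$. The *lead matrix* and the *Itô lead matrix* are
$$Q=\tfrac12(BS-SB^{\mathsf T})=D-SB^{\mathsf T},\qquad M=Q-D.\tag{1.1}$$

By [6, Theorem 3.7] and its proof, $Q$ is the almost sure limit of the time-averaged area matrix, and $M$ is that of $t^{-1}\int_0^t x\,dx^{\mathsf T}$. The ergodicity needed there also holds for singular $D$, because the process is stationary and Gaussian with autocovariance tending to zero. Our theorems concern the matrices $Q$ and $M$. For $\epsilon=0$, these letters denote the limits as $\epsilon\downarrow0$, which exist by (3.1) below.

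## 1.3 Problem Statement

We ask for which noise profiles a leading eigenvector recovers the cyclic order. Scaling $D$ does not change eigenvectors, so we normalize and define
$$\sum_jd_j=1,\qquad \ell=\frac1{\max_jd_j}\in[1,N].$$
We call $\ell$ the *effective number of noisy sensors*. If the nonzero $d_j$ are equal, then $\ell$ is their number.

Fix $\gamma\in(0,1)$. **Throughout the paper we assume** $0\le\epsilon\le\gamma\sigma^2\theta^2$. Section 3.1 shows that this range is the natural one. Put
$$\kappa=\frac{\sigma^2}{2c}+\frac{\epsilon}{c\theta^2}.$$
Then $\frac12\le\kappa\le\frac{3\sigma^2}{2c}$, and $\kappa=\frac12$ for the one-way ring with $\epsilon=0$. The constants $C$ and $\ell_0$, and those implicit in $O(\cdot)$, depend only on the rates and on $\gamma$.

We prove the following results.

1. For every profile with $\ell\ge\ell_0$, the leading eigenvector $v$ of $Q$ satisfies, up to conjugation,
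$$\operatorname{Arg}\frac{v_{j+1}}{v_j}=\frac{2\pi}N+2\pi\kappa\,(d_{j+1}-d_j)+O\Big(\frac{\log\ell}{\ell^2}\Big)$$
(Theorem 4.2).
2. Let $\ell<N$ sensors, in any positions, receive identical noise. Recovery succeeds if $\ell\ge\kappa N+C\log N$, and it fails if $\ell_0\le\ell\le\kappa N-C\log N$. On the one-way ring, the condition $\ell\ge\ell_0$ can be dropped (Theorem 4.8).
3. The leading eigenvector of $M$ recovers the cyclic order for every profile with $\ell\ge\ell_0$, however large $N$ is (Theorem 4.3).
4. On the one-way ring with one noisy sensor and $\epsilon=0$, the $k$-th largest eigenvalue of $iQ$ tends to $2/(k\pi)$ as $N\to\infty$, and the leading eigenvector has an explicit limit (Theorem 4.6).

## 1.4 Literature Review

### Cyclicity Analysis

The closest work is Kaushik's thesis [6]. Its recovery theorem [6, Theorems 4.15–4.16] treats the one-way ring with $D$ proportional to $I$ and $\epsilon\to0$, for any $N$. In that case $Q$ is circulant. When only some sensors are noisy and the damping is small, the thesis gives expansions, simulations and conjectures. It closes by asking about unequal intensities and about networks with several links per sensor. The results above address both questions for large $N$. Theorem 4.4 proves its Conjectures 4.1 and 4.2.

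### OU Process

Godrèche and Luck [5] study $Q$ as a measure of irreversibility, and they diagonalize it when $B$ and $D$ are both circulant. In their terminology, $-M$ is the transposed Onsager matrix. Strang [8] reviews the role of $Q$ as a matrix of area production rates.

### Spectral Methods

Recanati, Kerdreux and d'Aspremont [7] prove exact circular recovery for perturbed symmetric circulant matrices by keeping each embedded point within about $\pi/N$ of its unperturbed position. In our problem the displacement can be of that size or much larger, so it has to be computed. The principle of approximating an eigenvector entrywise by one step of power iteration appears in Abbe, Fan, Wang and Zhong [1].

We also use four classical tools:

- the Carlson–Beurling argument for bounding Fourier coefficients;
- the carré du champ identity [3];
- the Laguerre basis of $L^2(0,1)$ (see [2]);
- the diagonalization of the sign kernel, familiar from Lévy's stochastic area.

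# 2. Preliminaries

## 2.1 Circulant Matrices

We write $\|\cdot\|_p$ for the $p$-norm of a vector and for the induced operator norm, and $\|\cdot\|=\|\cdot\|_\infty$. Let
$$(Pf)_j=f_{j+1},\qquad \nabla=P-I,\qquad e_n=(e^{in\theta j})_j\quad(-N/2<n\le N/2).$$

A smooth periodic function $m(\varphi)=\sum_xm_xe^{ix\varphi}$ is the *symbol* of the circulant matrix $\sum_xm_xP^x$. This matrix has eigenvalue $m(n\theta)$ on $e_n$, and all its $p$-norms are at most $\sum_x|m_x|$. We call it a *bounded circulant* if $m$ depends only on the rates. The symbol of $L$ is
$$\mu(\varphi)=\sum_ra_r(1-e^{ir\varphi}).$$
By the gcd condition, $\operatorname{Re}\mu(\varphi)\ge c_1\varphi^2$ on $[-\pi,\pi]$ for some $c_1>0$.

If a circulant matrix $Z$ has eigenvalues $z_n$, then the Cauchy–Schwarz inequality and Parseval's identity give
$$\|Zf\|\le\Big(\sum_n|z_n|^2\Big)^{1/2}\frac{\|f\|_2}{\sqrt N}\le\Big(\sum_n|z_n|^2\Big)^{1/2}\|f\|.\tag{2.1}$$

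**Theorem 2.1 (Network Matrix Properties).**

i) Each of $\nabla,\nabla^{\mathsf T},L,L^{\mathsf T}$ is a bounded circulant times any other. Also, $\nabla(L-L^{\mathsf T})$ is a bounded circulant times $L+L^{\mathsf T}$.

ii) For $\epsilon>0$, we have $\|L(2\epsilon+L)^{-1}\|\le2$. The same holds with $L+L^{\mathsf T}$ in place of $L$.

iii) For $k=0,1,2$ and $1\le p\le\infty$, we have $\|\nabla^ke^{-tB}\|_p+\|\nabla^ke^{-tB^{\mathsf T}}\|_p\le C(1+t)^{-k/2}$.

*Proof.* The four symbols in i) are analytic, and each has one zero modulo $2\pi$, a simple zero at $0$. Their quotients are therefore smooth. The symbol of $\nabla(L-L^{\mathsf T})$ vanishes to second order at $0$, and the only zero of $\operatorname{Re}\mu$ is a double zero there. This proves i).

The matrix $e^{-tL}$ is doubly stochastic, and
$$L(2\epsilon+L)^{-1}=I-2\epsilon\int_0^\infty e^{-2\epsilon t}e^{-tL}dt.$$
The same statements hold for $L+L^{\mathsf T}$. This proves ii) and the case $k=0$ of iii).

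For $k=1$, let $m(\varphi)=(e^{i\varphi}-1)e^{-t\mu(\varphi)}$ and $\tau=1+t$. The sequence $(x-ct)m_x$ has symbol
$$\big(e^{i\varphi}+t(i\mu'(\varphi)-c)(e^{i\varphi}-1)\big)e^{-t\mu(\varphi)}.$$
Since $i\mu'(0)=c$, its modulus is at most $C(1+t\varphi^2)e^{-c_1t\varphi^2}$. Also $|m(\varphi)|\le|\varphi|e^{-c_1t\varphi^2}$. Cauchy–Schwarz and Parseval now give
$$\Big(\sum_x|m_x|\Big)^2\le\sum_x\frac1{\tau+(x-ct)^2}\ \sum_x\big(\tau+(x-ct)^2\big)|m_x|^2\le C\tau^{-1/2}\cdot C\tau^{-1/2}.$$
The case $k=2$ follows from $\nabla^2e^{-tB}=(\nabla e^{-tB/2})^2$. The bounds for $B^{\mathsf T}$ follow by transposition and $\nabla^{\mathsf T}=-P^{-1}\nabla$. ∎

## 2.2 Cyclic Orders

**Theorem 2.2 (Recovery Criterion).** Let $N\ge8$ and $\|v-e_1\|\le\frac12$. Then $v$ recovers the cyclic order if and only if all the increments $\omega_j=\operatorname{Arg}(v_{j+1}/v_j)$ are positive.

*Proof.* Let $\alpha_j=\operatorname{Arg}(v_je^{-i\theta j})$, so that $|\alpha_j|\le\pi/6$. Then $\omega_j=\theta+\alpha_{j+1}-\alpha_j\in(-\pi,\pi)$, and $\sum_j\omega_j=2\pi$. In particular, at least three increments are positive.

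A zero increment prevents recovery, so suppose there is none. The counterclockwise arcs between consecutive phases have total length $2\pi(1+\#\{j:\omega_j<0\})$. The clockwise arcs have total length $2\pi(\#\{j:\omega_j>0\}-1)\ge4\pi$. Recovery means that one of these two totals equals $2\pi$. ∎

# 3. The Lead Matrix of the Ornstein–Uhlenbeck Process

In this chapter we compare $Q$ with the lead matrix $U$ of the uniform profile $D=I/N$. With $\mu_n=\mu(n\theta)$, the Lyapunov equation gives, as in [6, Theorem 4.2],
$$e_m^*Qe_n=\frac{\mu_m-\overline{\mu_n}}{2\epsilon+\mu_m+\overline{\mu_n}}\;e_m^*De_n.\tag{3.1}$$
This vanishes for $m=n=0$, and in every other case $\operatorname{Re}(\mu_m+\overline{\mu_n})>0$. Hence $Q$ has a limit as $\epsilon\downarrow0$.

Let $h_j=d_j-1/N$ and $H=\operatorname{diag}(h_j)$. Then $\sum_jh_j=0$, $\|h\|_1\le2$ and $\|h\|\le1/\ell$. We define $R$ by
$$Q=U+H+R,\qquad\text{so that}\qquad M=U+R-I/N.\tag{3.2}$$
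For $\epsilon>0$ and $T\ge0$, put
$$E_T=2\int_T^\infty e^{-tB}He^{-tB^{\mathsf T}}dt,\qquad E=E_0.$$
These matrices are symmetric. By (1.1) and linearity in $D$,
$$R=-EB^{\mathsf T},\qquad H+R=\tfrac12(LE-EL^{\mathsf T}),\qquad BE+EB^{\mathsf T}=2H.\tag{3.3}$$
Our norm bounds on $U$, $R$ and $Q$ are uniform in $\epsilon$. We prove them for $\epsilon>0$, and they pass to $\epsilon=0$ by continuity.

## 3.1 The Uniform Part

**Theorem 3.1 (Uniform Lead Matrix Properties).** There are constants $\Delta>0$ and $N_0$ such that the following hold for $N\ge N_0$.

i) We have $Ue_n=-i\Lambda_ne_n$ with $\Lambda_n$ real, $\Lambda_0=0$, $\Lambda_{-n}=-\Lambda_n$ and $|\Lambda_n|\le C/|n|$. Moreover,
$$\Lambda_1^{-1}=2\pi\kappa+O(N^{-2}),\qquad \Lambda_1\ge|\Lambda_n|+\Delta\quad(n\ne\pm1).$$

ii) We have $\|\nabla U\|\le C/N$.

iii) Suppose $|\lambda+i\Lambda_n|\ge\Delta/2$ for all $n\ne1$. Define $G_\lambda e_1=0$, and $G_\lambda e_n=(\lambda+i\Lambda_n)^{-1}e_n$ for $n\ne1$. Then $\|G_\lambda\|\le C$.

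*Proof.* By (3.1),
$$U=\frac1N(L-L^{\mathsf T})(2\epsilon+L+L^{\mathsf T})^{-1},\qquad \Lambda_n=\frac{-\operatorname{Im}\mu_n}{N(\epsilon+\operatorname{Re}\mu_n)}.$$
Part ii) follows from Theorem 2.1 i) and ii). The bound $|\Lambda_n|\le C/|n|$ follows from $|\mu(\varphi)|\le C|\varphi|$ and $\operatorname{Re}\mu(\varphi)\ge c_1\varphi^2$.

Let $\beta=2\epsilon/(\sigma^2\theta^2)\in[0,2\gamma]$. For $n\neq0$ in any fixed bounded range, Taylor expansion gives
$$\Lambda_n=\frac{c}{\pi\sigma^2}\,\frac n{n^2+\beta}+O(N^{-2}).\tag{3.4}$$
This proves the formula for $\Lambda_1^{-1}$. For $n\ge2$, the fraction $n/(n^2+\beta)$ is largest at $n=2$, and
$$\frac1{1+\beta}-\frac2{4+\beta}=\frac{2-\beta}{(1+\beta)(4+\beta)}\ge\frac{1-\gamma}9.$$
Large $|n|$ are covered by $|\Lambda_n|\le C/|n|$, so the gap follows.

Finally, $G_\lambda-\lambda^{-1}I$ has eigenvalue $-\lambda^{-1}$ on $e_1$ and eigenvalue $-i\Lambda_n/(\lambda(\lambda+i\Lambda_n))$ on every other $e_n$. Taking $n=0$ in the hypothesis gives $|\lambda|\ge\Delta/2$. The squared moduli of these eigenvalues therefore have a bounded sum, and (2.1) proves iii). ∎

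Formula (3.4) explains the restriction on the damping. If $\epsilon=\gamma\sigma^2\theta^2$ with $\gamma>1$, then $\Lambda_2>\Lambda_1$ for large $N$. In that case $e_1$ is not a leading eigenvector even for uniform noise.

## 3.2 The Remainder

Estimating the integrand of $E$ by its norm loses the cancellation in $h$. The next theorem uses the drift of the network to turn this cancellation into a derivative in time.

**Theorem 3.2 (Covariance Tail Estimate).** Let $\epsilon>0$ and $1/p+1/q=1$. For $f,g\in\mathbb C^N$, write $f_t=e^{-tB^{\mathsf T}}f$ and $g_t=e^{-tB^{\mathsf T}}g$. Then
$$|g^{\mathsf T}E_Tf|\le C\Big(\|f_T\|_p\|g_T\|_q+\int_T^\infty\|\nabla f_t\|_p\|\nabla g_t\|_q\,dt\Big).\tag{3.5}$$
Consequently,
$$\|\nabla E_T\|_p\le\frac C{\sqrt{1+T}},\qquad\|\nabla E_T\nabla^{\mathsf T}\|_p\le\frac C{1+T},\qquad\|Ee_1\|\le C.\tag{3.6}$$

*Proof.* Since $\sum_jh_j=0$, taking partial sums gives $h=\nabla\Phi$ with $\|\Phi\|\le2$. By Theorem 2.1 i) and ii), the vector $F=(2\epsilon+L)^{-1}h$ satisfies $\|F\|\le C$.

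With products of vectors taken componentwise, direct expansion gives the carré du champ identity
$$fL^{\mathsf T}g+gL^{\mathsf T}f=L^{\mathsf T}(fg)+\Gamma(f,g),\qquad\Gamma(f,g)_j=\sum_ra_r(f_j-f_{j-r})(g_j-g_{j-r}).$$
Therefore
$$-\frac d{dt}F^{\mathsf T}(f_tg_t)=F^{\mathsf T}(2\epsilon+L^{\mathsf T})(f_tg_t)+F^{\mathsf T}\Gamma(f_t,g_t)=h^{\mathsf T}(f_tg_t)+F^{\mathsf T}\Gamma(f_t,g_t).$$
Integrating over $[T,\infty)$, we obtain
$$\tfrac12g^{\mathsf T}E_Tf=F^{\mathsf T}(f_Tg_T)-\int_T^\infty F^{\mathsf T}\Gamma(f_t,g_t)\,dt.$$
Hölder's inequality gives $\|\Gamma(f,g)\|_1\le\sigma^2\|\nabla f\|_p\|\nabla g\|_q$, and (3.5) follows.

For the first bound in (3.6), replace $g$ by $\nabla^{\mathsf T}g$ and apply Theorem 2.1 iii). For the second, also replace $f$ by $\nabla^{\mathsf T}f$. For the third, take $f=e_1$ and $p=\infty$. Then $\|\nabla f_t\|\le\theta e^{-c_1\theta^2t}$, and $\int_0^\infty\theta e^{-c_1\theta^2t}t^{-1/2}dt$ does not depend on $\theta$. ∎

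**Theorem 3.3 (Remainder Estimates).** For every noise profile, every $1\le p\le\infty$ and every $f\in\mathbb C^N$,
$$\|R\|_p+\|H+R\|_p\le C\ell^{-1/2},\tag{3.7}$$
$$\|Re_1\|\le\frac CN,\qquad\|\nabla Re_1\|\le\frac C{N\ell},\tag{3.8}$$
$$\|\nabla R\|\le\frac{C\log(1+\ell)}\ell,\qquad\|\nabla Rf\|\le C\ell^{-1/2}\big(\|\nabla f\|+N^{-2}\|f\|\big).\tag{3.9}$$

*Proof.* Split the integral defining $E$ at $T=\ell$. On $[0,\ell]$, use $\|H\|_p\le1/\ell$ and Theorem 2.1 iii). On $[\ell,\infty)$, use (3.6). This gives
$$\|\nabla E\|_p\le C\ell^{-1/2},\qquad\|\nabla E\nabla^{\mathsf T}\|_p\le C\ell^{-1}\log(1+\ell).$$
By duality, the first bound also holds for $E\nabla^{\mathsf T}$. The second identity in (3.3) and Theorem 2.1 i) now give (3.7). Since $\nabla R=-\epsilon\nabla E-\nabla EL^{\mathsf T}$ and $\epsilon\le CN^{-2}$, both bounds in (3.9) follow as well.

Applying (3.3) to $e_1$, we get
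$$Re_1=-(\epsilon+\overline{\mu_1})Ee_1,\qquad LEe_1=2He_1-(2\epsilon+\overline{\mu_1})Ee_1.$$
Here $\epsilon+|\mu_1|\le C/N$ and $\|Ee_1\|\le C$. The second identity gives $\|\nabla Ee_1\|\le C\|LEe_1\|\le C/\ell$. The first then gives (3.8). ∎

# 4. Cyclicity Analysis of the Cyclic Ornstein–Uhlenbeck Process

## 4.1 Independent Noise of Arbitrary Intensities

In this section the network is any of those in Section 1.2. Since $N\ge\ell$, a lower bound on $\ell$ also makes $N$ large. We enlarge $\ell_0$ finitely many times.

**Theorem 4.1 (Leading Eigenvector Perturbation).** Let $\ell\ge\ell_0$. For each of $Q$ and $M$, the eigenvalues of maximal modulus form one conjugate pair of simple eigenvalues.

Let $V=H+R$ in the case of $Q$, and $V=R$ in the case of $M$. Up to scaling and conjugation, the leading eigenvector is $v=e_1+w$, where $(U+V)v=\lambda v$ and
$$w=G_\lambda Vv,\qquad\|G_\lambda\|\le C,\qquad\|w\|+|\lambda+i\Lambda_1|\le C\|Ve_1\|.$$

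*Proof.* By (3.7), we may assume $\|V\|_2+1/N<\Delta/4$. Since $U$ is normal, the spectrum of $U+sV$ lies within $\|V\|_2$ of that of $U$ for $0\le s\le1$. By Theorem 3.1 i) and continuity in $s$, each of the two discs of radius $\Delta/4$ about $\pm i\Lambda_1$ contains exactly one eigenvalue of $U+V$, counted with multiplicity. These two eigenvalues are conjugate because $U+V$ is real. They exceed all the others in modulus, also after a shift by $-1/N$. By (3.2), this proves the first assertion.

Let $\lambda$ be the eigenvalue near $-i\Lambda_1$, and let $v$ be an eigenvector. Theorem 3.1 iii) applies to $\lambda$. From $(\lambda-U)v=Vv$ we get
$$v=\alpha e_1+G_\lambda Vv,\qquad\alpha=e_1^*v/N.$$
By (3.7), we may assume $\|G_\lambda V\|\le\frac12$. Thus $\alpha\ne0$, and we normalize $\alpha=1$. Then $\|w\|\le2\|G_\lambda Ve_1\|\le C\|Ve_1\|$. Finally, $\lambda+i\Lambda_1=e_1^*Vv/N$, which has modulus at most $\|Ve_1\|+\|V\|\|w\|$. ∎

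We now prove the main formula.

**Theorem 4.2 (Phase Displacement Law).** For every noise profile with $\ell\ge\ell_0$, the leading eigenvector $v$ of $Q$, suitably scaled and conjugated, satisfies $\|v-e_1\|\le C/\ell$ and, for all $j$,
$$\operatorname{Arg}\frac{v_{j+1}}{v_j}=\frac{2\pi}N+2\pi\kappa\,(d_{j+1}-d_j)+O\Big(\frac{\log\ell}{\ell^2}\Big).\tag{4.1}$$

*Proof.* By (3.8), $\|(H+R)e_1\|\le C/\ell$. Theorem 4.1 gives $\|w\|+|\lambda+i\Lambda_1|\le C/\ell$. Since $Q$ is real and skew-symmetric, $\lambda=-i|\lambda|$.

We remove the diagonal term by putting
$$y=(I-\lambda^{-1}H)v=\lambda^{-1}(U+R)v.$$
The first expression shows that $\|y-e_1\|\le C/\ell$. The second gives
$$\lambda\nabla y=-i\Lambda_1\nabla e_1+\nabla Uw+\nabla Re_1+\nabla Rw.$$
The two middle terms are $O(1/(N\ell))$ by Theorem 3.1 ii) and (3.8). The last is $O(\ell^{-2}\log\ell)$ by (3.9). Since $\|\nabla e_1\|\le\theta$ and $N\ge\ell$, we obtain $\|\nabla y-\nabla e_1\|\le C\ell^{-2}\log\ell$. Hence
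$$\frac{y_{j+1}}{y_j}=1+\frac{(\nabla y)_j}{y_j}=e^{i\theta}+O(\ell^{-2}\log\ell).$$

On the other hand, $v_j/y_j=(1-ih_j/|\lambda|)^{-1}$. Its argument is
$$\arctan\frac{h_j}{|\lambda|}=\frac{h_j}{\Lambda_1}+O(\ell^{-2})=2\pi\kappa h_j+O(\ell^{-2}).$$
Since $h_{j+1}-h_j=d_{j+1}-d_j$, the last two displays give (4.1). ∎

In terms of the sensor network, the increments are those of a ring on which sensor $j$ has been moved upstream by $\kappa Nd_j$ places. A noisy sensor appears to respond earlier than it does, and it may overtake a quieter neighbour.

By Theorem 2.2, the deciding quantity is $\chi=\kappa N\max_j(d_j-d_{j+1})$. For $\ell\ge\ell_0$, recovery
$$\text{succeeds if }\ \chi\le1-\frac{CN\log\ell}{\ell^2},\qquad\text{and fails if }\ \chi\ge1+\frac{CN\log\ell}{\ell^2}.$$
If $\max_jd_j$ is a bounded multiple of the mean intensity, the gap between these conditions has order $N^{-1}\log N$.

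The displacement comes from the term $H$ in (3.2), which is absent from $M$.

**Theorem 4.3 (Recovery by the Itô Lead Matrix).** For every noise profile with $\ell\ge\ell_0$, the leading eigenvector $v$ of $M$, suitably scaled and conjugated, satisfies
$$\|v-e_1\|\le\frac CN,\qquad\operatorname{Arg}\frac{v_{j+1}}{v_j}=\frac{2\pi}N\Big(1+O\Big(\frac1\ell\Big)\Big)\quad\text{for all }j.$$
It recovers the cyclic order.

*Proof.* Theorem 4.1 and (3.8) give $\|w\|\le C/N$. Since $G_\lambda$ commutes with $\nabla$, we have $\nabla w=G_\lambda(\nabla Re_1+\nabla Rw)$. By (3.8) and (3.9),
$$\|\nabla w\|\le\frac C{N\ell}+C\ell^{-1/2}\big(\|\nabla w\|+N^{-3}\big).$$
For large $\ell_0$, this implies $\|\nabla w\|\le C/(N\ell)$. Thus $v_{j+1}/v_j=1+(\nabla v)_j/v_j=e^{i\theta}+O(\theta/\ell)$. All increments are positive when $\ell_0$ is large, and Theorem 2.2 applies. ∎

## 4.2 Noise Injected into Only One Sensor

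In this section and in Theorem 4.7, the network is the one-way ring. We reverse the labels, so that $(Lf)_j=f_j-f_{j-1}$ and the signal travels toward increasing $j$. This interchanges $e_n$ and $e_{-n}$, so now $Ue_n=i\Lambda_ne_n$. The estimates of Chapter 3 are otherwise unchanged.

Let $\nu_t(j)=e^{-t}t^j/j!$, and let a dot denote the derivative in $t$. For $j,k\ge0$, define
$$W_{jk}=2\int_0^\infty\nu_t(j)\nu_t(k)\,dt=2^{-j-k}\binom{j+k}j,$$
$$A_{jk}=\int_0^\infty\big(\nu_t(j)\dot\nu_t(k)-\dot\nu_t(j)\nu_t(k)\big)dt=\frac{k-j}{j+k}\,W_{jk},\tag{4.2}$$
where $A_{00}=0$. Entries with a negative index are zero. The explicit formulas give
$$A_{jk}=W_{jk}-W_{j-1,k}-\delta_{j0}\delta_{k0}=W_{j,k-1}-W_{jk}+\delta_{j0}\delta_{k0}.\tag{4.3}$$

Let $A_N=(A_{jk})_{0\le j,k<N}$. Up to a factor of modulus one and the reversal of labels, this is the binomial matrix of [6, Conjectures 4.1–4.2].

**Theorem 4.4 (Diagonalization of the Binomial Matrix).**

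i) We have $\sum_kA_{jk}=\delta_{j0}$. The sum $\sum_k|A_{jk}|$ equals $1$ for $j=0$, and $2^{1-2j}\binom{2j}j$ for $j\ge1$. In particular, it is at most $2(1+j)^{-1/2}$.

ii) Let $\mathcal L_j$ be the Laguerre polynomials. The sequences
$$\xi^{(m)}_j=\int_0^1\mathcal L_j(-\log u)\,e^{i\pi mu}\,du,\qquad m\in\mathbb Z\text{ odd},$$
form an orthonormal basis of the square-summable sequences, and $A\xi^{(m)}=\frac{2i}{\pi m}\xi^{(m)}$.

iii) For every $n\ge1$, the $n$-th largest eigenvalue of $iA_N$ tends to $\frac2{(2n-1)\pi}$.

*Proof.* The entry $A_{jk}$ has the sign of $k-j$. Telescoping the last expression in (4.3), separately over $k\le j$ and $k>j$, proves i).

The functions $\psi_j(u)=\mathcal L_j(-\log u)$ form an orthonormal basis of $L^2(0,1)$. For $-1<z<1$, the Laguerre generating function reads
$$\sum_j\psi_j(u)z^j=su^{s-1},\qquad s=\frac1{1-z}.$$
Define $(K\psi)(u)=\int_0^1\operatorname{sgn}(u'-u)\psi(u')\,du'$. With $s'=1/(1-z')$,
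$$\sum_{j,k}\langle\psi_j,K\psi_k\rangle z^jz'^k=\int_0^1\!\!\int_0^1\operatorname{sgn}(u'-u)\,su^{s-1}s'u'^{s'-1}\,du\,du'=\frac{s'-s}{s'+s}=\frac{z'-z}{2-z-z'}.$$
Since $\sum_{j,k}W_{jk}z^jz'^k=2/(2-z-z')$, identity (4.3) shows that $A$ has the same generating function. Thus $A$ is the matrix of $K$ in this basis.

The functions $e^{i\pi mu}$ with $m$ odd form another orthonormal basis. Direct integration gives $Ke^{i\pi mu}=\frac{2i}{\pi m}e^{i\pi mu}$, which proves ii).

In particular, $A$ is compact. Hence $A_N$, extended by zeros, tends to $A$ in operator norm. The min–max principle gives iii). ∎

Parts i) and iii) prove Conjectures 4.1 and 4.2 of [6], where the eigenvalues are listed by modulus and so occur in pairs.

In [6, Theorem 4.7], the binomial matrix is identified with the limit of $Q$ as $\epsilon\to0$. That calculation discards the terms that wind around the ring, and these do not vanish with $\epsilon$. The next theorem shows that for large $N$ they contribute the matrix $U$.

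**Theorem 4.5 (One Sensor Lead Matrix Expansion).** On the one-way ring with $d_0=1$, for all $1\le p\le\infty$,
$$\|Q-U-A_N\|_p\le CN^{-1/2}.$$

*Proof.* We may assume $\epsilon>0$. In $Q-U=\frac12(LE-EL^{\mathsf T})$, split the integral at $T=N/2$. The tail is $O(N^{-1/2})$ by (3.6). On $[0,T]$, the part $-I/N$ of $H$ contributes $O(N^{-1}\sqrt T)$ by Theorem 2.1 iii). What remains is
$$\int_0^Te^{-2\epsilon t}\big(g_t\dot g_t^{\mathsf T}-\dot g_tg_t^{\mathsf T}\big)dt,\qquad g_t(j)=\sum_{n\ge0}\nu_t(j+nN)\quad(0\le j<N),$$
because $g_t$ is column $0$ of $e^{-tL}$.

The integrand has norm $O((1+t)^{-1/2})$, and $\epsilon T\le C/N$. Removing the factor $e^{-2\epsilon t}$ therefore costs $O(N^{-1/2})$. Next, $\dot\nu_t(j)=\nu_t(j-1)-\nu_t(j)$, and the Poisson tail $\sum_{j\ge N-1}\nu_t(j)$ is exponentially small in $N$ for $t\le N/2$. Replacing $g_t(j)$ by $\nu_t(j)$ therefore has an exponentially small cost.

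It remains to extend the integral to infinity, which by (4.2) produces $A_N$. We have
$$\max_j\nu_t(j)\le\sum_j|\dot\nu_t(j)|=\frac1t\sum_j|j-t|\,\nu_t(j)\le t^{-1/2}.$$
Also, $\int_0^\infty\nu_t(j)\,dt=1$, and $t\mapsto\nu_t(j)$ is unimodal. The absolute sum of row $j$ of the added matrix is therefore at most
$$\int_T^\infty\big(t^{-1/2}\nu_t(j)+|\dot\nu_t(j)|\big)dt\le3T^{-1/2}.$$
The added matrix is skew-symmetric, so its columns obey the same bound. By interpolation, so do all its $p$-norms. ∎

**Theorem 4.6 (One Sensor Spectrum and Leading Eigenvector).** Consider the one-way ring with $d_0=1$ and $\epsilon=0$, and let $N\to\infty$. For every $k\ge1$, the $k$-th largest eigenvalue of $iQ$ tends to $2/(k\pi)$. The unit leading eigenvector, suitably rotated and conjugated, tends to $\xi^{(1)}$ in the $2$-norm.

*Proof.* Here $\Lambda_n=N^{-1}\cot(\pi n/N)\to2/(2n\pi)$ for each fixed $n\ne0$. Fix an integer $J$. In the spectral expansions of $U$ and $A$, keep the terms with $0<|n|\le J$ and $|m|\le2J$, respectively. The discarded parts have $2$-norm $O(1/J)$.

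The retained vectors are the $e_n/\sqrt N$ and the truncations of the $\xi^{(m)}$ to $N$ components. Their Gram matrix tends to the identity, because $e_n/\sqrt N$, extended by zeros, tends weakly to zero. They can therefore be made orthonormal by changes of size $o(1)$.

By Theorem 4.5, $iQ$ is thus within $O(1/J)+o(1)$ of a Hermitian matrix whose nonzero eigenvalues are $\pm2/(k\pi)$, $1\le k\le2J$, each simple. Weyl's inequality proves the first assertion, on letting $N\to\infty$ and then $J\to\infty$.

The same approximation shows that $Q-2i/\pi$ maps the truncation of $\xi^{(1)}$ to a vector whose $2$-norm tends to zero. Exactly one eigenvalue of $Q$ approaches $2i/\pi$, and the others stay a fixed distance away. The spectral theorem gives the second assertion. ∎

Thus two families of modes alternate in the spectrum. Odd $k$ come from modes localized near the noisy sensor, and even $k$ come from waves around the whole ring. The leading mode belongs to the first family.

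## 4.3 Identical Noise Injected into Some of the Sensors

We now suppose that $d_j=1/\ell$ on an arbitrary set of $\ell$ sensors, and $d_j=0$ elsewhere. Small values of $\ell$ lie outside Theorem 4.2, so we treat them first.

**Theorem 4.7 (Failure of Recovery with Few Noisy Sensors).** Consider the one-way ring and fix $\ell\ge1$. For all sufficiently large $N$, uniformly in the positions of the noisy sensors and in the admissible $\epsilon$, no leading eigenvector of $Q$ recovers the cyclic order.

*Proof.* Suppose that along a sequence $N\to\infty$ there are leading eigenvectors $v$ that recover the order. We may take $Qv=\lambda v$ with $\|v\|=1$ and $\operatorname{Im}\lambda>0$. By (3.1), $e_1^*Qe_1=e_1^*Ue_1$. Together with (3.7), this gives $\Lambda_1\le|\lambda|\le C$.

*Step 1: a local limit.* Let $\rho_j$ be the distance on the ring from $j$ to the nearest noisy sensor, and put $z=v-\lambda^{-1}Uv$. By Theorem 4.5 and linearity in $D$, the matrix $Q-U$ is, up to $O(N^{-1/2})$, the average of the translates of $A_N$ to the noisy sensors. Theorem 4.4 i) gives $|z_j|\le C(1+\rho_j)^{-1/2}$. Hence $\|Uz\|\to0$ by (2.1).

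Since $(\lambda-U)(v-z)=Uz$, Theorem 3.1 iii) shows that $\|v-z-\alpha e_1\|\to0$ for a bounded sequence of scalars $\alpha$. Thus
$$|v_j-\alpha e^{i\theta j}|\le C(1+\rho_j)^{-1/2}+o(1).\tag{4.4}$$

Pass to a subsequence on which $|\alpha|$ converges. If the limit is positive, place the origin at any noisy sensor. If it is zero, (4.4) shows that a component of modulus one lies within bounded distance of a noisy sensor, and we place the origin at that sensor. Rotate $v$ so that $\alpha\ge0$.

Pass to a further subsequence on which $\lambda$, $\alpha$, and all $v_j$ and $d_j$ with $j\in\mathbb Z$ converge. We use the same letters for the limits. The limiting profile is nonzero and finitely supported. After a fixed shift, the least point of its support is $0$. By Theorem 4.4 i), sensors whose distance from the origin diverges contribute nothing in the limit. Dominated convergence gives
$$\lambda(v_j-\alpha)=\sum_sd_s\sum_kA_{j-s,k-s}\,v_k,\qquad j\in\mathbb Z,\tag{4.5}$$
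where $\lambda$ is nonzero and purely imaginary.

*Step 2: the case $\alpha>0$.* Fix a small $\eta>0$. On the finite rings, choose
$$j_-\in[-2\eta N,-\eta N],\qquad j_+\in[\eta N,2\eta N],\qquad j_*\in[N/2-\eta N,N/2+\eta N]$$
whose distances from the noisy sensors tend to infinity. By (4.4), the phases at $j_\pm$ are within $4\pi\eta+o(1)$ of $0$, and the phase at $j_*$ is within $2\pi\eta+o(1)$ of $\pi$.

The indices $j_\pm$ separate each fixed $j$ from $j_*$. Since $v$ recovers the order, the phase at $j$ is within $4\pi\eta+o(1)$ of $0$. As $\eta$ is arbitrary, every limiting $v_j$ is real.

The left side of (4.5) is then imaginary and the right side is real. Both must vanish, so $v_j=\alpha$ for all $j$. But then the right side equals $\alpha d_j$ by Theorem 4.4 i), and this is nonzero at $j=0$. This is a contradiction.

*Step 3: the case $\alpha=0$.* By the choice of origin, the limit $v$ is nonzero. By (4.5), $v_j=0$ for $j<0$, and $v_j\to0$ as $j\to\infty$.

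On each finite ring, the phases lift to a monotone sequence that varies by $2\pi$ over a period. After passing to a subsequence, the limit therefore has the form $v_j=|v_j|e^{i\phi_j}$ with $(\phi_j)$ monotone and bounded. Let
$$\mathcal S=\{\zeta:|\operatorname{Arg}\zeta|\le\pi/6\}\cup\{0\}.$$
After rotating $v$, there is an index $J$ such that $v_J\ne0$ and $v_k\in\mathcal S$ for all $k\ge J$. If $v$ has finite support, we take for $J$ its last nonzero index.

Put $X_{jk}=\sum_sd_sW_{j-s,k-s}\ge0$ and $y_j=\sum_{k\ge0}X_{jk}v_k$. The row sums of $X$ are at most $2$. For fixed $k\ge0$,
$$X_{jk}\sim d_0\,2^{-j-k}\,j^k/k!\qquad(j\to\infty).\tag{4.6}$$
Since $v_k\to0$, it follows that $y_j\to0$.

By (4.3) and (4.5), $\lambda v_j=y_j-y_{j-1}$ beyond the support of $d$. So for large $j$,
$$y_j=-\lambda\sum_{k>j}v_k\in-\lambda\mathcal S.$$
Since $\lambda$ is imaginary, this implies $|\operatorname{Re}y_j|\le|\operatorname{Im}y_j|$.

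On the other hand, the function $\zeta\mapsto\operatorname{Re}\zeta-|\operatorname{Im}\zeta|$ is superadditive, and it is at least $|\zeta|/3$ on $\mathcal S$. Hence
$$\operatorname{Re}y_j-|\operatorname{Im}y_j|\ge\tfrac13X_{jJ}|v_J|-2\sum_{0\le k<J}X_{jk}|v_k|.$$
By (4.6), the right side is positive for large $j$. This contradiction completes the proof. ∎

We now return to a general network and to the original labels.

**Theorem 4.8 (Sharp Recovery Threshold).** Let the network be as in Section 1.2, and let $0\le\epsilon\le\gamma\sigma^2\theta^2$. Suppose that $\ell$ sensors, in arbitrary positions, receive identical noise and the others receive none, where $1\le\ell<N$.

i) If $\ell\ge\kappa N+C\log N$, every leading eigenvector of $Q$ recovers the cyclic order.

ii) If $\ell_0\le\ell\le\kappa N-C\log N$, no leading eigenvector of $Q$ recovers the cyclic order.

iii) On the one-way ring, the conclusion of ii) holds for all $1\le\ell\le\kappa N-C\log N$.

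*Proof.* Since $1\le\ell<N$, we have $\min_j(d_{j+1}-d_j)=-1/\ell$. For $\ell\ge\ell_0$, formula (4.1) gives
$$\min_j\operatorname{Arg}\frac{v_{j+1}}{v_j}=\frac{2\pi}\ell\Big(\frac\ell N-\kappa+O\Big(\frac{\log\ell}\ell\Big)\Big).$$
If $\ell\ge N/4$, the error in the parentheses is $O(N^{-1}\log N)$. If $\ell_0\le\ell<N/4$, the expression is negative for large $\ell_0$, because $\kappa\ge\frac12$. For large $C$, the hypothesis of i) implies $\ell\ge\ell_0$. Theorems 2.2 and 4.1 now prove i) and ii).

For iii), only the finitely many values $\ell<\ell_0$ remain. Theorem 4.7 covers all of them once $N$ exceeds some constant. For large $C$, the inequality $1\le\kappa N-C\log N$ forces $N$ to exceed that constant. ∎

At $\epsilon=0$, the critical fraction of noisy sensors is $\sigma^2/(2c)$, wherever those sensors are placed. It is $1/2$ for the one-way ring, and $5/6$ when $a_1=a_2=1$ are the only rates. If $\sigma^2>2c$, as for $a_1=2$ and $a_{-1}=1$, a single sensor without noise destroys exact recovery by $Q$ on a large ring.

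# 5. Comparison with Experimental Results

We have run no simulations, but two computations reported in [6] can be compared with our limits.

For one noisy sensor, $N=100$ and very small damping, [6, Table 5.1] gives $2.00022$ as the ratio of the moduli of the two leading conjugate pairs of eigenvalues. Theorem 4.6 gives the limit $2$. The binomial matrix alone would give $3$.

For the binomial matrix with $N=50$, [6, Table 4.3] gives $1.38311$ as the phase difference between the noisy sensor and its downstream neighbour. Theorem 4.4 gives the limit
$$\operatorname{Arg}\frac{\xi^{(1)}_1}{\xi^{(1)}_0}=\arctan\frac{\int_0^\pi t^{-1}\sin t\,dt}{2-\int_0^\pi t^{-1}(1-\cos t)\,dt}\approx1.3831.$$

# 6. Conclusion

On a weakly damped finite-range circulant network with drift, unequal noise displaces the phases of the leading eigenvector by an explicit local amount, provided the effective number of noisy sensors exceeds a constant. This displacement produces the threshold $\kappa N$ for exact recovery by the lead matrix. The Itô lead matrix has no such displacement, and it recovers the order with a bounded number of noisy sensors.

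We have not computed the constants $C$ and $\ell_0$, and we have proved failure for $\ell<\ell_0$ only for identical noise on the one-way ring. It also remains to treat correlated noise, and to determine how long the process must be observed before the empirical matrices recover the order.
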